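# Global Optimality under $m\geqslant3$ Convex Quadratic Constraints Need Not Reduce to Finitely Many Tests with $m-1$ Such Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether global optimality of a given point, for convex quadratic maximization over $m$ ellipsoids, can be certified by finitely many quadratic nonnegativity tests on sets with fewer quadratic constraints. The tests are combined additively, and their sets and changes of variables do not depend on the objective. Their number, dimensions and affine constraints are unrestricted. For every $m\geqslant3$ we give ellipsoids, in dimension polynomial in $m$, for which neither $m-1$ convex nor $m-2$ arbitrary quadratic constraints per test suffice. Both bounds are sharp. The same lower bounds hold for exact lifted convex formulations and for strictly feasible multiplier rules built from compact test sets.

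**Key words:** global optimality condition, convex quadratic constraints, extended formulation, semialgebraic geometry

## 1. Introduction

Global solutions have been characterized for few nonconvex problems. One of them is

$$(\mathcal P_m)\quad\begin{cases}\text{maximize}& f(x):=\frac12\langle Ax,x\rangle+\langle a,x\rangle+\alpha\\ \text{subject to}& x\in C:=\{x\in\mathbb R^n: g_1(x)\leqslant0,\dots,g_m(x)\leqslant 0\},\end{cases}$$

where $g_i(x):=\frac12\langle Q_ix,x\rangle+\langle b_i,x\rangle+c_i$, $A$ is positive semidefinite, the $Q_i$ are positive definite, and Slater's condition holds. Hiriart-Urruty [11] showed that global optimality amounts to the Karush–Kuhn–Tucker (KKT) conditions together with a sign condition on a homogeneous function of degree two. All $m$ constraints enter this function, whether active or not.

In two neighbouring situations the test involves no quadratic constraint at all. For $m=1$ it is a semidefiniteness test [12], and for a polyhedron it consists of copositivity tests [8]. Copositivity also settles part of the case $m=2$ [6]. Auxiliary variables can bring further simplifications: through a theorem of Hildebrand, bilinear problems on a product of two ellipsoids become semidefinite programs [7]. One might therefore hope to bring the condition for $m$ constraints down to many conditions for two constraints, or at least for $m-1$.

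We prove that, *for every $m\geqslant3$, there are instances in which no finite family of tests, fixed independently of the objective and combined additively, saves even one convex quadratic constraint*. In these instances the ellipsoids are tangent at the point considered (Theorem 2). With one more ellipsoid, the same lower bound holds at a point where a single constraint is active (Theorem 3).

The closest earlier results exclude semidefinite descriptions. Scheiderer [15] found the first convex semialgebraic sets that have none; later examples include separable states [9] and copositive cones [5, 13]. Averkov [1] obtained a strict hierarchy within semidefinite descriptions, indexed by block size. In our terms, semidefiniteness and ordinary copositivity are tests with no quadratic constraint, whereas we allow $m-1$ of them. From [15, 9] we take the idea of magnifying a representation at a generic point, and from [10] the passage from lifts to factorizations. The new difficulty is that the magnified terms need not be sums of squares.

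We make no claim about running time; for fixed $m$, see the polynomial-time method of [3].

## 2. Reducing a global optimality condition

Throughout, $m\geqslant3$ and $s:=m-1$. A *quadratic function* has degree at most two, and a *form* is a homogeneous quadratic polynomial. The polarization of a form $q$ is written $q(\cdot,\cdot)$.

A *test set* is a nonempty subset of a Euclidean space defined by finitely many affine constraints and finitely many constraints $g\leqslant0$ or $g=0$ with $g$ quadratic. We call it *small* if

- it has at most $m-1$ quadratic constraints, all with $g$ convex; or
- it has at most $m-2$ quadratic constraints.

A *reduction* of $(C,\bar x)$, where $\bar x\in C$, is a finite family of test sets $D_k$, maps $y_k:C\to D_k$ and weights $w_k:C\to[0,\infty)$ with the following property. For every convex quadratic $f$ maximized over $C$ at $\bar x$, and every $\delta>0$, there are quadratic functions $h_k$, nonnegative on $D_k$, such that

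$$f(\bar x)+\delta-f(x)=\sum_k w_k(x)\,h_k(y_k(x))\quad\text{for all }x\in C.\tag{1}$$

Conversely, these identities prove that $\bar x$ is optimal. For example, the one-constraint condition gives $f(\bar x)-f=\bar\mu(-g_1)+h$ with $h\geqslant0$ on $\mathbb R^n$.

We use the following facts on semialgebraic sets and maps [4, 16]. First-order definable sets are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic set with empty interior is nowhere dense. A semialgebraic map is Nash (analytic and semialgebraic) on a dense open set, and the rank theorem holds for Nash maps.

No regularity of $y_k,w_k$ is required, but *they can always be taken semialgebraic*. Indeed, the tuples $(f,\delta,(h_k))$ satisfying (1), without sign conditions, form a finite-dimensional vector space. For each $x$, the values $(w_k,y_k)_k\in\prod_k([0,\infty)\times D_k)$ satisfying (1) at $x$ for a basis of this space form a nonempty set. This set depends semialgebraically on $x$, and we take a selection.

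We also use *penalization*: if $u$ and $u'\geqslant0$ are continuous on a compact set and $u>0$ wherever $u'=0$, then $u+\lambda u'>0$ for large $\lambda$. For homogeneous functions we apply it on the unit sphere.

Put $N:=m^4$, write $x=(x_1,\dots,x_m)\in(\mathbb R^N)^m$, and let

$$X:=\{x:|x_1|=\dots=|x_m|=1\},\qquad \Delta(x):=(|x_i|^2-|x_m|^2)_{i\leqslant s}\in\mathbb R^s.$$

All our lower bounds come from the following result, proved in Section 3.

**THEOREM 1.** *Let $D_k$ be finitely many small test sets, and let $y_k:X\to D_k$ and $w_k:X\to[0,\infty)$ be semialgebraic. Then some form positive on $X$ is not a uniform limit on $X$ of functions*

$$\sum_k w_k\cdot(h_k\circ y_k),\qquad h_k\text{ quadratic and nonnegative on }D_k.\tag{2}$$

### 2.1. THE CASE OF $m$ TANGENT ELLIPSOIDS

Let $\bar x=0$ and $g_i(x)=q_i(x)+\langle b,x\rangle$, where $q_i(x):=\frac12\langle Q_ix,x\rangle$. Our hypotheses are:

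- $b\neq0$ and the $Q_i$ are positive definite;
- whenever $\gamma\in\mathbb R^m\setminus\{0\}$ and $\sum_i\gamma_i=0$, the matrix $\sum_i\gamma_iQ_i$ has at least $m^6$ positive eigenvalues.

These are open conditions on $(b,Q_1,\dots,Q_m)$. They hold on $(\mathbb R^{m^6})^m$ when $Q_i$ is the identity plus the projection onto the $i$th factor.

*The condition at $\bar x$.* Here the condition of [11] becomes

$$a=\bar\mu b,\quad\bar\mu\geqslant0,\qquad\langle Ad,d\rangle\leqslant\bar\mu\max_i\langle Q_id,d\rangle\quad\text{for all }d.\tag{3}$$

To see that the inequality is necessary, rescale a direction with $\langle b,d\rangle<0$ so that $\max_ig_i(d)=0$, write $f(d)\leqslant f(0)$, and extend by symmetry and continuity. For sufficiency, on the cone $R_j:=\{d:q_i(d)\leqslant q_j(d)\text{ for }i\ne j\}$ write

$$f(0)-f(d)=\bar\mu(-g_j(d))+\tfrac12\langle(\bar\mu Q_j-A)d,d\rangle .$$

The last term is nonnegative on $R_j$. Partitioning $C$ according to the $R_j$ thus gives a reduction with at most $m-1$ quadratic constraints per test.

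*A copy of $X$.* Let $\Theta:=(q_i-q_m)_{i\leqslant s}$, and call $d,d'$ *conjugate* if $\Theta(d,d')=0$. We claim that, given $\omega\in\mathbb R^s$ and at most $m^5$ vectors, some $d\in b^\perp$ conjugate to all of them has $\Theta(d)=\omega$.

On a subspace of codimension less than $m^6$, each nontrivial combination of the components of $\Theta$ takes a positive value. The values of $\Theta$ there generate $\mathbb R^s$ as a convex cone. Since $1+s(m^5+s^2)<m^6$, we can successively choose $s$ groups of $s$ vectors in $b^\perp$, each group conjugate to the given vectors and to the earlier groups, so that $\omega$ lies in the convex cone generated by the image of each group. Bárány's theorem [2] says that a vector of $\mathbb R^s$ lying in the cones generated by each of $s$ sets lies in a cone generated by one element from each set. Hence $\omega=\sum_l\lambda_l\Theta(d_l)$ with $\lambda_l\geqslant0$ and $d_l$ in the $l$th group. Take $d=\sum_l\sqrt{\lambda_l}\,d_l$.

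Choose $e_0$ with $\langle b,e_0\rangle=-1$. Adding a vector given by the claim for $\omega=-\Theta(e_0)$, we get $e$ with $\langle b,e\rangle=-1$ and $\Theta(e)=0$. Next apply the claim once for each coordinate vector of $\mathbb R^{mN}$. This gives a linear map $E:\mathbb R^{mN}\to b^\perp$ with

$$\Theta(te+Ex)=\Delta(x).$$

The map $(t,x)\mapsto te+Ex$ is injective, because the components of $\Delta$ have no common kernel.

*The objectives.* Let $F$ be a form with $\min_XF>\eta>0$. Set $\tilde F(te+Ex):=F(x)+\eta(t^2-|x_1|^2)$. Penalizing the squared distance to this subspace, extend $\tilde F$ to a form on $\mathbb R^n$ that is positive on $\Theta^{-1}(0)\setminus\{0\}$. On $C$ we have $-g_i\geqslant\max_jq_j-q_i$. So for large $\lambda$ the function $f:=-\tilde F+\lambda\sum_ig_i$ is convex and is maximized over $C$ at $0$.

For $x\in X$, let $\tau(x):=1/q_1(e+Ex)$. At the point $\tau(x)(e+Ex)$ all the $g_i$ vanish, and $-f=\tau(x)^2F(x)$. Given a reduction with small test sets, evaluate (1) at this point, divide by $\tau(x)^2$ and let $\delta\to0$. This contradicts Theorem 1.

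**THEOREM 2.** *Under the two hypotheses of this subsection, $(C,0)$ has no reduction whose test sets are all small. It has a reduction with $m$ convex quadratic constraints (take $D_1=C$), and one with at most $m-1$ arbitrary quadratic constraints per test.*

**REMARK.** The restriction $m\geqslant3$ is necessary here. For $m=2$, Yuan's lemma [17] turns (3) into the existence of $\theta\in[0,1]$ for which $\bar\mu(\theta Q_1+(1-\theta)Q_2)-A$ is positive semidefinite.

### 2.2. THE CASE OF ONE ACTIVE AND $m$ INACTIVE CONSTRAINTS

The obstruction persists at nondegenerate points. In the variables $(x,t)\in\mathbb R^{mN}\times\mathbb R$, define $C$ by

$$\begin{aligned}g_1&:=|x|^2+|x_1|^2+(m+1)(t^2-1),\\ g_i&:=|x|^2+|x_i|^2+t^2-(m+1)\quad(2\leqslant i\leqslant m),\\ g_{m+1}&:=g_1-t.\end{aligned}$$

Slater's condition holds, only $g_1$ is active at $\bar x:=(0,1)$, and all the $g_i$ vanish on $X\times\{0\}$.

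Let $F$ be a form positive on $X$. For large $\lambda_1$, the form $F_1:=F+\lambda_1\sum_i(|x_1|^2-|x_i|^2)$ is positive at every $x\ne0$ with $\max_i|x_i|=|x_1|$. On $C\cap\{g_1=0\}$ we have $0\leqslant t\leqslant1$, and $F_1>0$ where $t=0$. By compactness, $F_1>0$ on this set for $t\leqslant t_0$, for some $t_0\in(0,1)$.

On $C\cap\{t\geqslant t_0\}$ we have $|x|^2\leqslant2(m+1)t(1-t)/t_0$. Hence $F_2:=F_1+\lambda_2t(1-t)$ is nonnegative there for large $\lambda_2$. Penalization on $C\cap\{t\leqslant t_0\}$ now shows that $f:=-F_2+\lambda_3g_1$ is convex and nonpositive on $C$ for large $\lambda_3$. Since $f(\bar x)=0$ and $-f=F$ on $X\times\{0\}$, Theorem 1 applies again.

**THEOREM 3.** *For these $m+1$ ellipsoids in $\mathbb R^{m^5+1}$, only one of which is active at $\bar x$, the pair $(C,\bar x)$ has no reduction whose test sets are all small.*

### 2.3. LIFTED FORMULATIONS AND MULTIPLIER RULES

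In this subsection the $D_k$ are finitely many compact test sets.

*Lifted formulations.* Let $\mathcal H(D):=\operatorname{conv}\{(x,xx^T):x\in D\}$, so that quadratic functions on $D$ become affine functions on $\mathcal H(D)$. An *exact lifted formulation* of $C$ is an equality

$$\mathcal H(C)=\Pi\Big(L\cap\prod_k\mathcal H(D_k)\Big),$$

with $L$ an affine subspace and $\Pi$ an affine map.

Let $F$ be a quadratic function positive on $C$. By the minimax theorem, there is an affine function $\ell$ vanishing on $L$ such that $F\circ\Pi+\ell>0$ on the whole product. After constants are redistributed, this function is a sum of affine functions, each nonnegative on its factor. Lift each $(x,xx^T)$, $x\in C$, and apply Carathéodory's theorem in each factor, making semialgebraic choices. Then $F$ takes the form (2) on $C$, with each $D_k$ repeated finitely often and with maps and weights independent of $F$.

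This gives a reduction. If $C$ is the product of $m$ unit balls of $\mathbb R^N$, it also represents on $X$ every form positive on $X$, by penalization with $\sum_i(1-|x_i|^2)$.

*Multiplier rules.* Let $L$ be a vector space of pairs $(f,u)$, where $f$ is quadratic and $u$ is a finite vector of multipliers. Let the quadratic functions $h_k(f,u)$ depend linearly on $(f,u)\in L$. These data are a *multiplier rule* if a convex $f$ is maximized over $C$ at $\bar x$ exactly when

$$\text{some }(f,u)\in L\text{ has }h_k(f,u)\geqslant0\text{ on }D_k\text{ for all }k.$$

The rule is *strictly feasible* if, for some $(f,u)\in L$, the function $f$ is strictly convex and each $h_k(f,u)$ is positive on $D_k$. The condition of [12] is such a rule.

For $x\in C$, the linear functional $(f,u)\mapsto f(\bar x)-f(x)$ is nonnegative whenever $A\succeq0$ and all the tests are passed. Under strict feasibility, the conic Farkas lemma writes it on $L$ as a nonnegative combination of evaluations of the $h_k(f,u)$ at points of $D_k$ and of values $\langle Ad,d\rangle$. Carathéodory's theorem bounds the number of terms independently of $x$. With a constant term for $\delta$, this is a reduction whose test sets are the $D_k$ and $\mathbb R^n$.

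**THEOREM 4.** *Finitely many compact small test sets give neither an exact lifted formulation nor a strictly feasible multiplier rule for the pairs $(C,\bar x)$ of Theorems 2 and 3. Nor do they give an exact lifted formulation of the product of $m$ unit balls of $\mathbb R^{m^4}$.*

## 3. Proof of Theorem 1

Suppose that every form positive on $X$ is a uniform limit of functions (2). We magnify these functions at a generic point and obtain decompositions of nonnegative quartic polynomials. On a subspace of bounded codimension, each summand will miss one of the $s$ equations $\Delta=0$. We then construct a form whose nonnegativity needs all of them.

### 3.1. PREPARING THE TESTS

All open subsets of $X$ below are nonempty and semialgebraic. On some open $V\subset X$, the $y_k$ and $w_k$ are Nash, each $w_k$ is positive throughout or zero throughout, and the set of constraints active at $y_k(v)$ is constant. Discard the zero weights.

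Fix $k$ and omit it from the notation. Put $\beta(v):=\sqrt{w(v)}\,(1,y(v))$ and homogenize all quadratic functions, so that $w\cdot(h\circ y)=h\circ\beta$. Let $\Lambda$ be the span of the homogenized active quadratic constraints, and let $r:=\dim\Lambda\leqslant s$. Then $q\circ\beta=0$ for $q\in\Lambda$.

Let $\Omega\supset\beta(V)$ be the open set on which the first coordinate is positive and the inactive constraints are strict. The active affine constraints vanish on $\operatorname{span}\beta(V)$. Hence every $h$ nonnegative on the test set satisfies

$$h\geqslant0\quad\text{on }\{z\in\Omega\cap\operatorname{span}\beta(V):q(z)=0\text{ for all }q\in\Lambda\}.\tag{4}$$

Call a space of forms *small* if it has dimension at most $m-2$, or has dimension at most $m-1$ and is spanned by positive semidefinite forms. This property survives restriction to a subspace. An active constraint $q$ with Hessian $Q$ satisfies

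$$q(D\beta(v)\xi)=\tfrac12w(v)\langle Q\,Dy(v)\xi,Dy(v)\xi\rangle .$$

Therefore $\{q\circ D\beta(v):q\in\Lambda\}$ is small.

The next lemma provides a constraint qualification at the cost of a bounded codimension.

**LEMMA 1.** *Every open subset of $V$ contains an open set carrying a Nash submersion $\varphi$ to $\mathbb R^c$, $c\leqslant r^2$, with connected fibres, such that each fibre $M$, with $W:=\operatorname{span}\beta(M)$, has the following properties.*

*(a) If $q\in\Lambda$, $v\in M$ and $q(\beta(v),\cdot)=0$ on $W$, then $q|_W=0$.*

*(b) Let $h$ be a form on $W$. If for each $v\in M$ there is $q_v\in\Lambda$ with $h(\beta(v),\cdot)=q_v(\beta(v),\cdot)$ on $W$, then $h\in\Lambda|_W$.*

*Proof.* Consider pairs $(\varphi,e)$, where $\varphi$ is a Nash submersion to $\mathbb R^c$ with connected fibres on an open part of the given set, $\dim\Lambda|_W\leqslant e$ for every fibre, and $c\leqslant r(r-e)$. There is one with $c=0$ and $e=r$. Choose one with $e$ minimal. We may shrink the domain to a coordinate box adapted to $\varphi$; by analyticity this does not change the spaces $W$.

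Some fibre has $\dim\Lambda|_W=e$. Choose $\Lambda'\subset\Lambda$ of dimension $e$ restricting injectively to that $W$. Injectivity persists on nearby fibres, so we may assume that $\Lambda'\to\Lambda|_W$ is always bijective.

Suppose that $v\mapsto q_v\in\Lambda'$ is semialgebraic on an open set. On a smaller open set, $(\varphi,q)$ is Nash of constant rank at most $c+r$. Its fibres $M'$ are then those of a Nash submersion, and can be taken connected. By minimality of $e$, it is impossible that

$$\text{for every }M',\text{ some nonzero member of }\Lambda'\text{ vanishes on }\operatorname{span}\beta(M').\tag{5}$$

If (a) fails on an open set of points $v$, select a nonzero witness $q_v\in\Lambda'$. It is constant on $M'$, and $q_v(\beta(v),\beta(v'))=0$ for $v,v'\in M'$. This gives (5). Thus (a) holds everywhere after shrinking.

If (b) fails for the fibres over an open subset of $\mathbb R^c$, select a counterexample $h$ for each of them. By (a), the corresponding $q_v\in\Lambda'$ is unique, hence semialgebraic in $v$. It is not constant on any open piece of $M$, since the image of such a piece spans $W$, and we would get $h=q_v|_W$. So, where the rank is constant, $Dq(v)(T_vM)$ is a nonzero subspace of $\Lambda'$. By the rank theorem this subspace depends only on $M'$. Symmetry of $h$ gives

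$$(q_v-q_{v'})(\beta(v),\beta(v'))=0\qquad(v,v'\in M).$$

Differentiate with respect to $v$ along $M$, and then take $v,v'$ in the same $M'$. We obtain $\dot q(\beta(v),\beta(v'))=0$ for all $\dot q\in Dq(v)(T_vM)$, which is (5) again. Hence (b) holds over some open subset of the base. ∎

### 3.2. MAGNIFYING AT A GENERIC POINT

For $v\in X$, put $T:=T_vX=\bigoplus_iv_i^\perp$. Parametrize $X$ near $v$ by $\chi(\xi):=(\sqrt{1-|\xi_i|^2}\,v_i+\xi_i)_i$. Let $\rho:=(m-1)^2(m+2)/2$, an integer at most $m^3/2$.

**LEMMA 2.** *There are $v\in X$, subspaces $T_k\subset T$ of codimension at most $\rho$, and small spaces $\mathcal Q_k$ of forms on $T_k$, with the following property. Let $F_\varepsilon$, for a sequence $\varepsilon\to0^+$, be uniformly bounded functions (2) such that*

$$\varepsilon^{-4}F_\varepsilon(\chi(\varepsilon\xi))\to p(\xi)\quad\text{uniformly on bounded subsets of }T.$$

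*Then $p=\sum_kp_k$, where the $p_k$ are nonnegative polynomials of degree at most four. On $T_k$, $p_k$ is a sum of squares of quadratic functions plus a nonnegative polynomial whose quartic part is a quadratic form in members of $\mathcal Q_k$.*

*Proof.* Apply Lemma 1 to the tests successively, on nested open sets. For each test and each point $v'$ in a fibre $M$, let $\Lambda^0(v')$ consist of those $q\in\Lambda$ for which $q\circ D\beta(v')$ vanishes on $T_{v'}M$. Choose $v$ in the last open set so that, for every test, $\dim\Lambda^0$ is constant near $v$.

*Choice of $T_k$.* Fix $k$. Let $M$ be the fibre through $v$, parametrized analytically near $v$ by $\psi:T_vM\to M$, with $\psi(0)=v$ and $D\psi(0)=\mathrm{id}$. Expand in homogeneous terms:

$$\beta(\psi(\xi))=\beta_0+\beta_1(\xi)+\beta_2(\xi)+\beta_3(\xi)+\cdots .$$

Choose $q_1,\dots,q_e\in\Lambda$ restricting to a basis of $\Lambda|_W$, so that the forms $P_j:=q_j\circ\beta_1$ are independent for $j\leqslant e'$ and zero for $j>e'$. From $q_j\circ\beta=0$ we get

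$$q_j(\beta_0)=0,\qquad q_j(\beta_0,\beta_1(\xi))=0,\qquad2q_j(\beta_0,\beta_2(\xi))=-P_j(\xi).\tag{6}$$

The relations $\sum_{j\leqslant e'}\ell_jP_j=0$, with $\ell_j$ linear on $T_vM$, form a space of dimension at most $\binom r2$. To see this, change basis so that the $P_j$ have distinct leading monomials, and note that two distinct quadratic monomials have at most one common cubic multiple. Let $T'$ be the common kernel of all the $\ell_j$ in all these relations. Its codimension in $T_vM$ is at most $r\binom r2$.

For $j>e'$, extend $q_j$ to a smooth map $\xi\mapsto\tilde q_j(\xi)\in\Lambda^0(\psi(\xi))$. Let $T'':=\bigcap_{j>e'}\ker D\tilde q_j(0)$, of codimension at most $r^2$. Differentiating the identity that defines $\Lambda^0$ shows that, on $T''$, the trilinear function $q_j(\beta_2(\xi,\eta),\beta_1(\zeta))$ is skew in $(\eta,\zeta)$. It is also symmetric in $(\xi,\eta)$, so it is zero.

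Set $T_k:=T'\cap T''$. Its codimension in $T$ is at most $2r^2+r\binom r2\leqslant\rho$. Let $\mathcal Q_k$ be spanned by the $P_j|_{T_k}$, and let $B:=\operatorname{span}\beta_2(T_k)$. We have

$$q_j(\beta_0,z)=q_j(\beta_1(\xi),z)=0\qquad(j>e',\ \xi\in T_k,\ z\in B).\tag{7}$$

*The limits $p_k$.* Let $\sigma_\varepsilon=h_\varepsilon\circ\beta$ be the $k$th term of $F_\varepsilon$, so that $0\leqslant\sigma_\varepsilon\leqslant F_\varepsilon$. These functions are bounded in a finite-dimensional space of analytic functions, so their derivatives are bounded near $v$. Thus $\varepsilon^{-4}\sigma_\varepsilon(\chi(\varepsilon\xi))$ is, up to $O(\varepsilon)$, a polynomial of degree at most four with bounded coefficients.

Along a subsequence it converges to some $p_k\geqslant0$ for every $k$, and $\sum_kp_k=p$. On $T_vM$ the limit is unchanged if $\psi$ replaces $\chi$. In particular, the homogeneous Taylor terms $\sigma^{(i)}$ of $\sigma_\varepsilon\circ\psi$ satisfy

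$$\sigma^{(i)}=O(\varepsilon^{4-i})\qquad(0\leqslant i\leqslant4).\tag{8}$$

*Boundedness of $h_\varepsilon$.* Let $Y:=\{z\in W\cap\Omega:q_j(z)=0\text{ for all }j\}$. By Lemma 1(a), its equations have independent gradients along $\beta(M)$. Choose $n_j\in W$ with $q_i(\beta_0,n_j)=\delta_{ij}$, and put $H:=\{z\in W:q_j(\beta_0,z)=0\text{ for all }j\}$.

Restrict $h=h_\varepsilon$ to $W$, and subtract a combination of the $q_j$ so that $h(\beta_0,n_j)=0$ for all $j$. This preserves its values on $Y$, which are nonnegative by (4). The resulting forms are bounded. Otherwise, normalizing them would give a nonzero limit that is nonnegative on $Y$ and zero on $\beta(M)$. By Lagrange's rule and Lemma 1(b), this limit is a combination of the $q_j$. The conditions $h(\beta_0,n_j)=0$ then force it to vanish.

*Estimates on $h_\varepsilon$.* Near $\beta_0$, the set $Y$ is a graph $\{\beta_0+z+\nu(z):z\in H\}$, with $\nu(z)\in\operatorname{span}(n_j)$ and $\nu(z)=O(|z|^2)$. The functions $\vartheta(z):=h(\beta_0+z+\nu(z))$ are nonnegative on a fixed ball and have uniformly bounded derivatives. The standard inequality $|\nabla\vartheta|\leqslant\mathrm{const}\cdot\sqrt\vartheta$ therefore holds on a smaller ball.

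The point $\beta(\psi(\varepsilon\xi))$ has coordinate $z=\varepsilon\beta_1(\xi)+O(\varepsilon^2)$. There $\vartheta=O(\varepsilon^4)$, so $\nabla\vartheta=O(\varepsilon^2)$. Moreover $\nabla\vartheta(0)=2h(\beta_0,\cdot)|_H$ and $\nabla^2\vartheta(0)=2h|_H$. Taking first $\xi=0$ and then a general $\xi$, we find

$$h(\beta_0,\cdot)=O(\varepsilon^2)\ \text{ on }W,\qquad h(\beta_1(\xi),\cdot)=O(\varepsilon)\ \text{ on }H.\tag{9}$$

Put $\ell_j(\xi):=h(\beta_1(\xi),n_j)$. By (6) and (9),

$$\sigma^{(3)}=2h(\beta_0,\beta_3)+2h(\beta_1,\beta_2)=-\sum_{j\leqslant e'}\ell_jP_j+O(\varepsilon).$$

By (8), the tuple $(\ell_j)_{j\leqslant e'}$ is within $O(\varepsilon)$ of a relation, so it is $O(\varepsilon)$ on $T_k$. Consequently

$$h(\beta_1(\xi),z)=\sum_{j>e'}\ell_j(\xi)\,q_j(\beta_0,z)+O(\varepsilon|\xi||z|)\qquad(\xi\in T_k,\ z\in W).\tag{10}$$

*Passage to the limit.* On $T_k\times B$, consider the quadratic functions

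$$\Phi_\varepsilon(\xi,z):=\varepsilon^{-4}h(\beta_0+\varepsilon\beta_1(\xi)+\varepsilon^2z).$$

We have $h(\beta_0)=\sigma^{(0)}$, $2h(\beta_0,\beta_1)=\sigma^{(1)}$ and $h(\beta_1)=\sigma^{(2)}-2h(\beta_0,\beta_2)$. So (7)–(10) bound the coefficients of $\Phi_\varepsilon$. Let $\Phi$ be a subsequential limit.

Suppose that $z_\varepsilon=\beta_0+\varepsilon\beta_1(\xi)+\varepsilon^2z+R_\varepsilon$ lies in $Y$, with $(\xi,z)\in T_k\times B$ and $R_\varepsilon=O(\varepsilon^3)$. For $j>e'$, the equation $q_j(z_\varepsilon)=0$, with (6) and (7), gives $q_j(\beta_0,R_\varepsilon)=O(\varepsilon^4)$. Then (9) and (10) yield

$$0\leqslant h(z_\varepsilon)=\varepsilon^4\Phi_\varepsilon(\xi,z)+O(\varepsilon^5).$$

Taking $z_\varepsilon=\beta(\psi(\varepsilon\xi))$ gives $p_k(\xi)=\Phi(\xi,\beta_2(\xi))$. For $z'\in B\cap H$, the point $\beta(\psi(\varepsilon\xi))+\varepsilon^2z'$ satisfies the equations of $Y$ up to $O(\varepsilon^3)$, so it is within $O(\varepsilon^3)$ of $Y$. Hence

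$$\Phi(\xi,\beta_2(\xi)+z')\geqslant0\qquad(\xi\in T_k,\ z'\in B\cap H).\tag{11}$$

Let $z''(\xi)$ be the component of $\beta_2(\xi)$ in a fixed complement of $B\cap H$ in $B$. By (6), it is linear in the $P_j(\xi)$. By (11), the quadratic function $z'\mapsto\Phi(\xi,z''(\xi)+z')$ is nonnegative, and its quadratic part does not depend on $\xi$. Completing squares writes it as a sum of squares of affine functions of $(\xi,z',z''(\xi))$, plus its minimum over $z'$. That minimum is nonnegative and is a quadratic function of $(\xi,z''(\xi))$. Substituting $z'=\beta_2(\xi)-z''(\xi)$ finishes the proof. ∎

### 3.3. EACH SUMMAND MISSES AN EQUATION

We write $\pi_i$ for the homogeneous part of degree $i$ of a polynomial $\pi$.

**LEMMA 3.** *Let $S=\bigoplus_iS_i$, with $S_i\subset v_i^\perp$ and $\dim S_i>2s^2$. Let $\pi$ be a nonnegative polynomial of degree at most four on $S$. Suppose that $\pi_4\leqslant|\Delta|^2$ and that $\pi_4$ is a quadratic form in members of a small space $\mathcal Q$. Then there is a unit vector $\omega\in\mathbb R^s$ such that $\pi_2(\xi)\geqslant0$ whenever $\Delta(\xi)\in\mathbb R\omega$.*

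*Proof.* Take $\xi\in S$ and unit vectors $u_i\in S_i$ with $u_i\perp\xi_i$. Then $\Delta(\xi+tu)=\Delta(\xi)$. Since $0\leqslant\pi_4\leqslant|\Delta|^2$, the polynomial $\pi_4$ is constant on this line. Changing the sign of one $u_i$ shows that the $i$th partial gradient of $\pi_4$ is orthogonal to $u_i$.

Thus $\pi_4$ is invariant under rotations of each $S_i$, and is a quadratic form in $(|\xi_1|^2,\dots,|\xi_m|^2)$. This form is nonnegative on the orthant and vanishes at the interior point $(1,\dots,1)$, which therefore lies in its kernel. So $\pi_4=\langle\Gamma\Delta,\Delta\rangle$ for a symmetric matrix $\Gamma$.

Suppose that $\Gamma$ is invertible. Write also $\pi_4=\langle\Psi P,P\rangle$, where $P$ lists a basis of $\mathcal Q$ and $\Psi$ is symmetric. The coefficient of $t^2$ in $\pi_4(\xi+t\eta)$ is

$$2\langle\Gamma\Delta(\xi),\Delta(\eta)\rangle+4\langle\Gamma\Delta(\xi,\eta),\Delta(\xi,\eta)\rangle,$$

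and it equals the same expression with $\Psi,P$ in place of $\Gamma,\Delta$. Hence the form $\langle\Gamma\Delta(\xi),\Delta(\cdot)\rangle$ differs from a member of $\mathcal Q$ by a form of rank at most $2s$. As $\Delta$ maps $S$ onto $\mathbb R^s$, each component $\Delta_i$ differs in this way from some $P_i'\in\mathcal Q$.

For $\gamma\neq0$, the form $\sum_i\gamma_i\Delta_i$ is positive definite on one $S_j$ and negative definite on another. The form $\sum_i\gamma_iP_i'$ differs from it by rank at most $2s^2$, so it takes both signs. The $P_i'$ are therefore a basis of $\mathcal Q$, which has dimension $m-1$ and no nonzero semidefinite member. This contradicts smallness.

Choose a unit vector $\omega\in\ker\Gamma$. If $\Delta(\xi)\in\mathbb R\omega$, then $\pi_4(\xi)=0$. Nonnegativity of $t\mapsto\pi(t\xi)$ now gives $\pi_3(\xi)=0$ and $\pi_2(\xi)\geqslant0$. ∎

Since $m\geqslant3$, every space of dimension one is small. The condition on $\mathcal Q$ therefore holds when $\pi$ is the square of a quadratic function.

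### 3.4. A FORM THAT NEEDS ALL THE EQUATIONS

Let $\kappa:\mathbb R^m\to\mathbb R^s$ have forms as components. Call a form *simple* if it is nonnegative on $\kappa^{-1}(\mathbb R\omega)$ for some unit vector $\omega$.

**LEMMA 4.** *There are such a map $\kappa$, a form $G_0$ nonnegative on $\kappa^{-1}(0)$, and a finite set $Z\subset\kappa^{-1}(0)$, such that $G_0|_Z$ is not a limit of restrictions to $Z$ of finite sums of simple forms.*

*Proof.* Use coordinates $z_0,\dots,z_s$.

*Construction for $s\ne3$.* Take

$$\kappa_i:=z_i(z_i-z_0),\qquad G_0:=\Big(\sum_{i\geqslant1}z_i-z_0\Big)\Big(\sum_{i\geqslant1}z_i-2z_0\Big),\qquad Z:=\{1\}\times\{0,1\}^s.$$

The inequality $G_0\geqslant0$ on $Z$ is a clique inequality of Padberg [14].

*Construction for $s=3$.* Take

$$\kappa_1:=z_0z_2-z_1^2,\qquad\kappa_2:=z_1z_3-z_2^2,\qquad G_0:=z_0z_3-z_1z_2.$$

Projectively, $\kappa_1=\kappa_2=0$ is the union of the twisted cubic $(1,t,t^2,t^3)$ and the line $z_1=z_2=0$. Let $\kappa_3$ be a form equal to $\prod_{i=1}^6(t-i)$ on the cubic. Adding a multiple of $G_0$, arrange that it equals $(z_3-z_0)(z_3-720z_0)$ on the line. Let $Z$ consist of the six points $t=1,\dots,6$, together with $(1,0,0,1)$ and $(1,0,0,720)$.

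*Common properties.* In both cases $\kappa^{-1}(0)=\mathbb RZ$, the differential $D\kappa$ is onto at each point of $Z$, and $G_0|_Z$ is nonnegative and nonzero. Let $Z_0:=Z\cap G_0^{-1}(0)$. The forms vanishing on $Z_0$ are spanned by $G_0$ and the $\kappa_i$. In the first case this is because a form is determined, modulo the $\kappa_i$, by its values at the points of $Z$ with $\sum_{i\geqslant1}z_i\leqslant2$. In the second, subtracting a multiple of $\kappa_3$ leaves a form vanishing on the cubic, and such forms are spanned by $\kappa_1,\kappa_2,G_0$.

Let $\mathcal K\subset\mathbb R_+^Z$ be the closure of the set of restrictions of simple forms. It is a closed cone in an orthant, so its convex hull is closed. If the lemma fails, $G_0|_Z$ is a sum of members of $\mathcal K$. Each of them vanishes on $Z_0$, so it is a multiple of $G_0|_Z$. Hence $G_0|_Z\in\mathcal K$.

The forms vanishing on $Z$ are spanned by the $\kappa_i$. We thus have simple forms $G_\nu+\langle\lambda_\nu,\kappa\rangle$ with $G_\nu\to G_0$, and we may assume that their unit vectors $\omega_\nu$ converge to some $\omega$. With $\theta_\nu:=\langle\lambda_\nu,\omega_\nu\rangle$, we have $G_\nu(z)+\tau\theta_\nu\geqslant0$ whenever $\kappa(z)=\tau\omega_\nu$. Since $\kappa$ is a submersion near $Z$, fixed values of $\tau$ of both signs are attained at bounded points $z$. So $\theta_\nu$ is bounded, and a subsequence converges to some $\theta$. In the limit,

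$$G_0(z)+\tau\theta\geqslant0\quad\text{whenever }\kappa(z)=\tau\omega\text{ and }D\kappa(z)\text{ is onto}.\tag{12}$$

At $z\in Z_0$ the kernel of $D\kappa(z)$ is $\mathbb Rz$, so $\nabla G_0(z)=\sum_i\mu_i(z)\nabla\kappa_i(z)$ for some $\mu(z)$. Differentiating (12) along a curve through $z$ on which $\kappa=\tau\omega$ gives

$$\langle\mu(z),\omega\rangle+\theta=0\qquad(z\in Z_0).\tag{13}$$

For $s\neq3$, the multipliers are $\mathbf 1-2e_i$ and $2(e_i+e_j)-\mathbf 1$ for $i\ne j$, where the $e_i$ are the coordinate vectors. The first family forces $\omega$ to be a nonzero multiple of $\mathbf 1$. Comparing the two families then gives $s-2=4-s$, which is false.

For $s=3$, the multipliers are $(t,1/t,0)$ with $t=1,\dots,6$. So (13) gives $\omega_1=\omega_2=\theta=0$. At $z=(1,0,0,-1)$, the differential $D\kappa$ is onto, $\kappa(z)\in\mathbb R\omega$ and $G_0(z)=-1$. This contradicts (12). ∎

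### 3.5. END OF THE PROOF

Take $v$ and the $T_k$ from Lemma 2. Choose $S_{k,i}\subset T_k\cap v_i^\perp$ of codimension exactly $\rho$ in $v_i^\perp$, and put $S_k:=\bigoplus_iS_{k,i}$. Since $N=m^4$, we have $\dim S_{k,i}>2s^2$ and $m+m\rho<N-1$.

*Placing the example.* The $S_k$ may have no common nonzero vector. We therefore add directions along which the example of Lemma 4 can be moved into each of them. Put $\kappa_m:=0$. For large $R$, choose invertible matrices $L_i$ with $|L_iz|^2=R|z|^2+\kappa_i(z)$. Let $U:=\mathbb R^{m\rho}$, and let $O_i:\mathbb R^m\oplus U\to v_i^\perp$ be linear isometric embeddings. The injective map $J(z,u):=(O_i(L_iz,u))_i$ satisfies

$$\Delta(J(z,u))=\kappa(z).\tag{14}$$

We can choose the $O_i$ so that $J(0,U)\oplus S_k=T$ for every $k$. For a single $k$, split $U$ orthogonally into $m$ spaces $U_i$ of dimension $\rho$, and let $O_i$ map $U_i$ onto the orthogonal complement of $S_{k,i}$ in $v_i^\perp$. The relevant determinant is thus a nonzero analytic function of $(O_i)$, which ranges over a connected product of Stiefel manifolds. Finitely many such functions are simultaneously nonzero somewhere.

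Fix such a choice. There are then linear maps $u_k:\mathbb R^m\to U$ with $J(z,u_kz)\in S_k$ for all $z$.

*The forms $F_\varepsilon$.* Let $\delta>0$. By (14) and penalization of the squared distance to the range of $J$, there is a form $G$ on $T$, positive on $\Delta^{-1}(0)\setminus\{0\}$, with

$$G(J(z,u))=G_0(z)+\delta(|z|^2+|u|^2).$$

For large $\lambda$ we have $G+\lambda|\Delta|\geqslant0$. Hence $p:=|\Delta|^2+G+c$ is positive on $T$ when $c>\lambda^2/4$. Write $x_i=t_iv_i+\xi_i$ with $\xi\in T$, and define the form

$$F_\varepsilon(x):=4\sum_{i\leqslant s}(t_i-t_m)^2+\varepsilon^2G(\xi)+c\,\varepsilon^4|x_1|^2 .$$

On $X$ we have $|\Delta_i(\xi)|=|t_m^2-t_i^2|\leqslant2|t_i-t_m|$, so $F_\varepsilon\geqslant\varepsilon^4p(\xi/\varepsilon)>0$. Also $\varepsilon^{-4}F_\varepsilon(\chi(\varepsilon\xi))\to p(\xi)$ uniformly on bounded sets. Approximate $F_\varepsilon$ within $\varepsilon^5$ by functions (2), and apply Lemma 2 to obtain $p=\sum_kp_k$.

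*The contradiction.* Let $G_k$ be the quadratic part of $p_k$, so that $\sum_kG_k=G$. The quartic part of any nonnegative summand of $p$ lies between $0$ and $|\Delta|^2$. In particular $G_k\geqslant0$ on $\Delta^{-1}(0)$. Lemma 3 applies on $S_k$ to each summand given by Lemma 2. By (14), the form

$$B_k(z):=G_k(J(z,u_kz))$$

is therefore a finite sum of simple forms.

For $z\in Z$, the subspace $J(\mathbb Rz\times U)$ lies in $\Delta^{-1}(0)$. On it, $\sqrt{G_k}$ is a seminorm bounded by $\sqrt G$. Hence

$$\Big|\sqrt{B_k(z)}-\sqrt{G_k(J(z,0))}\Big|\leqslant\sqrt{G(J(0,u_kz))}=\sqrt\delta\,|u_kz|.$$

Neither $J$ nor the $u_k$ depend on $\delta$. It follows that $\sum_kB_k(z)=G_0(z)+O(\sqrt\delta)$ for all $z\in Z$. Letting $\delta\to0$ contradicts Lemma 4, and Theorem 1 is proved. ∎

## 4. Conclusion

For $m\geqslant3$ and reductions in the sense of (1), we have found that:

- for the tangent ellipsoids of Section 2.1, the least number of quadratic constraints per test is exactly $m$ if they must be convex, and exactly $m-1$ otherwise; the second value is attained by splitting the maximum in the condition of [11];
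- at a point with one active and $m$ inactive constraints, tests with at least $m$ convex quadratic constraints can still be necessary.

Thus no fixed number of quadratic constraints per test serves for all the problems $(\mathcal P_m)$.

We have not tried to minimize the dimensions. Our proof does not cover multiplier rules that are not strictly feasible. It also leaves open whether one convex constraint can always be saved when the active gradients are linearly independent.
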